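# The Price of a Budget for Any Number of Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer awards a single contract to one of several providers, each of which can deliver it at several tiers. Qualities and cost multipliers are public, base costs are private, and payments are capped by a budget $B$. Anonymous (2026) found the best worst-case welfare ratio of deterministic truthful mechanisms for two tiers and left three or more tiers open. We settle that question and extend the answer to randomized mechanisms.

First, we give the exact deterministic ratio of every instance, for any number of providers and tiers, together with a mechanism that attains it. The budget-clipped VCG menu, which is optimal for two tiers, can have ratio near 0 where the optimum is near 1. Second, we give the exact ratio of every instance under truthfulness in expectation, where a provider may be paid even if its lottery yields no contract. This ratio has no cliff at the budget that first permits full efficiency. Third, we give closed forms for universally truthful mechanisms, both for two tiers and for any number of tiers with separately private costs.

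## 1 Introduction

A buyer of computation or delivery chooses both a supplier and a level of service. A better level costs the supplier a known multiple of a base cost that the buyer cannot observe. To learn that cost the buyer must leave the supplier some profit, and a budget limits the profit it can leave. We ask how much of the optimal welfare survives this limit on a given instance.

Anonymous (2026) introduced this model and solved it for deterministic mechanisms with two tiers. Their mechanism, BC-VCG, offers each tier at its VCG price clipped at the budget. For more tiers they prove guarantees for BC-VCG but no matching bound. Their numerical search finds menus that beat it by at most 0.029, and they suggest that the remaining gap is small.

We start from the allocation and derive the prices afterwards. Fix a target ratio, give every type the lowest tier that meets the target, and raise tiers just enough to make the rule monotone. The repaired rule still meets the target, and every truthful rule that meets it lies above this one. The target is therefore attainable exactly when this one rule fits the budget.

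**Contributions.** There are $n$ providers and $m$ tiers (Section 3).

**The deterministic ratio is exact for all $n$ and $m$.** It is the largest $\rho$ at which an explicit sum of $m$ terms is at most $B$ for every provider, and it is computable to any precision in polynomial time (Theorem 1). The gap between it and the ratio of BC-VCG can approach 1 (Proposition 1). With six tiers it need not be expressible by radicals (Proposition 2).

**The ratio in expectation is also exact.** An integral replaces the sum (Theorem 2). If $B^\star$ is the least budget that permits full efficiency, a budget $B<B^\star$ still guarantees $B/B^\star$ (Corollary 1).

**Universal truthfulness has closed forms.** With two tiers, one coin raises the deterministic ratio $\rho^\star$ to exactly $1/(2-\rho^\star)$ (Theorem 3). With a private cost for each tier, BC-VCG with a random quality floor is optimal on every instance (Theorem 4).

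All guarantees hold at every cost profile, and none rests on an experiment. Section 8 states what remains open.

## 2 Related work

**Tiered and budget-feasible procurement.** The model, the benchmark, BC-VCG and the two-tier ratio are due to Anonymous (2026). We also reuse their device of isolating one provider by pricing the others out. Budget-feasible mechanism design began with Singer (2010). Chan & Chen (2014) and Amanatidis et al. (2025) treat several units or levels of service, and the former already exhibit a logarithmic loss. Neogi et al. (2025) treat multidimensional costs. For welfare net of costs, Eden et al. (2026) obtain the ratio $1/(2+\sqrt2)$ with additive values, and Cui et al. (2026) treat submodular values. This literature buys sets and bounds the ratio over a class of instances. We determine the ratio of each single-contract instance.

**Screening under a payment cap.** Monotonicity and the envelope formula are from Myerson (1981) and Archer & Tardos (2001). For one agent, a payment cap reduces to one integral constraint on the allocation; see Lemma 1 of Immorlica et al. (2024). They optimize against a prior, and they also study contracting with the best of several agents. Our Lemma 1 adapts that constraint. Bergemann et al. (2025) study prior-free procurement with buyer surplus as the objective.

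**Competitive analysis.** Spending only what a target ratio requires is the threat-based method of El-Yaniv et al. (2001), developed further by Lin et al. (2019). Here it must be reconciled with monotonicity. Sums of the form $\sum_j(1-d_{j-1}/d_j)$, and the corresponding distribution over a ladder, come from robust pricing (Ball & Queyranne, 2009; Eren & Maglaras, 2010). Theorem 4 applies that distribution to quality floors.

## 3 Preliminaries

**The environment.** Tier $t\in[m]$ of provider $i\in[n]$ has public quality $q_{i,t}\ge0$ and public multiplier $\lambda_{i,t}$, with $0<\lambda_{i,1}<\dots<\lambda_{i,m}$. It costs $\lambda_{i,t}\theta_i$, where $\theta_i\ge0$ is private. Tier 0 means no contract and has $q_{i,0}=\lambda_{i,0}=0$. At most one provider receives a contract. We assume each provider has a tier of positive quality, since other providers can be discarded.

When discussing one provider we drop the index $i$ and call its type $z$. Tier $t$ has welfare $w_t(z)=q_t-\lambda_tz$ and is *affordable* if $\lambda_tz\le B$.

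**The benchmark.** Let $V_i(z)$ be the largest welfare of an affordable tier of provider $i$, tier 0 included. Let $\mathrm{OPT}(\theta)=\max_iV_i(\theta_i)$. The function $V$ is non-increasing. It is positive below
$$\bar z=\max_{t\ge1}\ \min\{q_t,B\}/\lambda_t$$
and zero above it. A mechanism *has ratio at least* $\rho$ if its expected welfare under truthful reports is at least $\rho\,\mathrm{OPT}(\theta)$ at every $\theta$.

**Classes of mechanisms.** Payments are non-negative. We require two properties in every realization: a truthful provider is paid at least its cost (IR), and payments total at most $B$ (BF). A *retainer* is a payment to a provider that receives no contract. The table names the supremum of the attainable ratios in each class on a given instance.

| symbol | class |
|---|---|
| $\rho^\star$ | deterministic, truthful in dominant strategies, no retainers |
| $\rho^{\mathrm U}$ | universally truthful: distributions over the first class |
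| $\rho^{\mathrm N}$ | truthful in expectation, no retainers |
| $\rho^{\mathrm E}$ | truthful in expectation, retainers allowed |

Truthfulness in expectation means that the truth maximizes expected utility whatever the others report. The first class is that of Anonymous (2026). The classes are nested, so $\rho^\star\le\rho^{\mathrm U}\le\rho^{\mathrm N}\le\rho^{\mathrm E}$.

## 4 The budget as an area

A lottery $\pi$ over tiers $0,\dots,m$ has *load* $\lambda(\pi)=\sum_t\pi_t\lambda_t$ and welfare $w(\pi,z)=\sum_t\pi_tw_t(z)$. A *schedule* assigns to each type $z$ a lottery $\pi(z)$ over the tiers affordable at $z$. Write $x(z)=\lambda(\pi(z))$.

The schedule is *admissible* if $x$ is non-increasing and its *area* $\int_0^\infty x$ is at most $B$. It is *$\rho$-good* if $w(\pi(z),z)\ge\rho V(z)$ for all $z$.

**Definition 1 (leader mechanism).** Fix an admissible schedule for each provider. Given reports $r$, the *leader* is the lowest-index provider $i$ maximizing $V_i(r_i)$. Let $h\le\infty$ be the supremum of the reports with which $i$ would lead, and put
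$$U=\int_{r_i}^{h}x_i(z)\,dz,\qquad \alpha=\frac{U}{B-r_ix_i(r_i)}\qquad(0/0:=0).$$
Draw $t$ from $\pi_i(r_i)$, award tier $t$ to the leader, and pay it $\lambda_{i,t}r_i+\alpha(B-\lambda_{i,t}r_i)$. The other providers receive nothing.

**Lemma 1 (mechanisms and schedules).** *Let $\rho\in[0,1]$.*

(a) *If a mechanism that is truthful in expectation has ratio at least $\rho$, every provider has an admissible $\rho$-good schedule. The schedules are deterministic if the mechanism is.*

(b) *The leader mechanism on admissible $\rho$-good schedules is truthful in expectation, IR and BF, and has ratio at least $\rho$. On deterministic schedules it is deterministic and pays no retainer.*

Competition only truncates the leader's schedule, which cannot increase its area. The providers can therefore be treated separately for any number of tiers.

## 5 The deterministic price

### 5.1 Any number of tiers: the exact ratio

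For one provider, $t\in[m]$ and $\rho\in[0,1]$, define
$$S_t(\rho)=\Big\{z\ge0:\ \max_{0\le s<t}w_s(z)<\rho V(z)\Big\},\qquad b_t(\rho)=\sup S_t(\rho),$$
with $\sup\varnothing=0$. The set $S_t(\rho)$ consists of the types at which every tier below $t$ misses the target. Put
$$C(\rho)=\sum_{t=1}^m(\lambda_t-\lambda_{t-1})\,b_t(\rho).\tag{1}$$

Let $k$ be the lowest tier of provider $i$ with maximum quality. Reading an empty maximum as 0, define
$$B_i^\star=\min\Big\{q_{i,k},\ \lambda_{i,k}\max_{1\le t<k}\frac{q_{i,t}}{\lambda_{i,t}}\Big\},\qquad B^\star=\max_iB_i^\star .$$

**Theorem 1 (deterministic price of a budget).** *On every instance:*

(a) *The best deterministic ratio is*
$$\rho^\star=\min_{i\in[n]}\ \max\{\rho\in[0,1]:\ C_i(\rho)\le B\}.\tag{2}$$

(b) *A leader mechanism attains it. When it awards tier $t$ to provider $i$, it pays $\sum_{s=1}^t(\lambda_{i,s}-\lambda_{i,s-1})\min\{b_{i,s}(\rho^\star),h\}$.*

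(c) *$\rho^\star=1$ if and only if $B\ge B^\star$.*

(d) *For rational data, $\rho^\star$ is algebraic of degree at most $\max\{1,m-1\}$. It can be approximated from below to within $2^{-N}$ in time polynomial in $N$ and the input length.*

*Proof sketch; Appendix A.2.* Let $\tau_\rho(z)$ be the lowest tier with $w_t(z)\ge\rho V(z)$, and let $\sigma_\rho(z)=\max_{z'\ge z}\tau_\rho(z')$. Every monotone deterministic $\rho$-good schedule lies above $\sigma_\rho$, whose area is $C(\rho)$. A tier that beats a lower tier at $z'$ also beats it at every $z\le z'$, so $\sigma_\rho$ is itself $\rho$-good. Lemma 1 gives both directions. □

For one provider with two tiers and $B<B^\star$, the condition $C(\rho)\le B$ reads $b_2(\rho)\le(B-q_1)^+/(\lambda_2-\lambda_1)$. The right side is the switching point of BC-VCG, so (2) recovers the ratio in Theorems 2 and 3 of Anonymous (2026).

The feasibility argument is unchanged if $\rho V$ is replaced by $\phi(V)$ for any function with $0\le\phi(v)\le v$. For example, $\phi(v)=(v-\delta)^+$ decides exactly whether an additive loss of $\delta$ is attainable.

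### 5.2 What changes beyond two tiers

With one provider, BC-VCG offers tier $t$ at price $\min\{q_t,B\}$. All tiers of quality at least $B$ then have the same price, so a positive type prefers the cheapest of them. The optimal mechanism can lower the intermediate prices and keep higher tiers attractive.

**Proposition 1 (clipping can lose almost everything).** *For every $m\ge3$ and $\gamma\in(0,1)$ there is a one-provider instance with $\rho^\star\ge\gamma$ on which BC-VCG has ratio at most $\gamma^{m-2}$.*

With four tiers, the factor lost by BC-VCG is already unbounded. With $\gamma=1-m^{-1/2}$ and $m\to\infty$, the optimal ratio tends to 1 while that of BC-VCG tends to 0. The small gaps observed by Anonymous (2026) therefore do not persist in general.

Theorem 1(d) gives an expression in radicals for each rational instance with at most five tiers. This fails at six.

**Proposition 2 (no formula in radicals).** *Take one provider with $q=(2,3,4,5,6,21)$, $\lambda=(1,2,3,4,5,21)$ and $B=20$. Then $\rho^\star\approx0.6953$ is not expressible by radicals over $\mathbb Q$.*

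## 6 Lotteries: what randomization adds

### 6.1 Truthfulness in expectation

For one provider, define
$$\ell_\rho(z)=\min\{\lambda(\pi):\ w(\pi,z)\ge\rho V(z)\},\qquad D(\rho)=\int_0^\infty\sup_{z'\ge z}\ell_\rho(z')\,dz,\tag{3}$$
where $\pi$ ranges over lotteries on the tiers affordable at $z$.

**Theorem 2 (randomized price of a budget).** *On every instance:*

(a) *$\rho^{\mathrm E}=\min_i\max\{\rho\in[0,1]:D_i(\rho)\le B\}$, and a leader mechanism attains it.*

(b) *For rational data, $\rho^{\mathrm E}$ can be computed to within $2^{-N}$ in time polynomial in $N$ and the input length.*

(c) *If $q_{i,1}/\lambda_{i,1}\ge q_{i,t}/\lambda_{i,t}$ for all $i$ and $t\ge1$, then $\rho^{\mathrm E}$ is attained without retainers.*

*Proof sketch; Appendix A.4.* The integrand in (3) is the least non-increasing load that can meet the target. Where it exceeds $\ell_\rho$, mixing in the welfare-optimal tier supplies the extra load without lowering welfare. □

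Part (c) covers every instance in which quality is concave in the multiplier, counting tier 0. For arbitrary instances, Proposition 3 in Appendix A.5 characterizes the ratios attainable without retainers by a monotone iteration.

Let $H(\lambda)=\sum_{t=1}^m(1-\lambda_{t-1}/\lambda_t)$. This is at most $\min\{m,\ 1+\ln(\lambda_m/\lambda_1)\}$.

**Corollary 1.** (a) *$\rho^{\mathrm E}=1$ if and only if $B\ge B^\star$. For $B<B^\star$ we have $\rho^{\mathrm E}\ge B/B^\star$.*

(b) *For fixed multipliers and budget, the minimum of $\rho^{\mathrm E}$ over all qualities is exactly $1/\max_iH(\lambda_i)$.*

For two tiers with $0<q_1/\lambda_1<q_2/\lambda_2$, Anonymous (2026) show that $\rho^\star\to0$ as $B\uparrow B^\star$. By part (a), $\rho^{\mathrm E}\to1$ in the same limit.

### 6.2 Universal truthfulness

**Theorem 3 (two tiers, one coin).** *For $m=2$ and any number of providers, $\rho^{\mathrm U}=1/(2-\rho^\star)$.*

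The optimal mechanism flips a coin between the deterministic optimum and a schedule that offers tier 2 alone (Appendix A.6).

Example 1 of Anonymous (2026), with $q=\lambda=(1,2)$ and $B=3/2$, separates the classes. There $\rho^\star=1/2$, so $\rho^{\mathrm U}=2/3$. Also $D(\rho)=7\rho/4$, so $\rho^{\mathrm N}=\rho^{\mathrm E}=6/7$.

## 7 A private cost for each tier: random quality floors

Now let provider $i$ hold a private vector $c_i\in\mathbb R^m_{\ge0}$. Define $V_i$, OPT and the leader with $c_{i,t}$ in place of $\lambda_{i,t}\theta_i$. Theorem 4 of Anonymous (2026) shows that no deterministic mechanism has a positive ratio once some provider has tiers with $0<q_{i,s}\le B<q_{i,t}$.

For one provider, list the distinct positive values of $q_t-B$ as $d_1<\dots<d_K$, and put $d_0=0$. Let $\chi=1$ if some tier has $0<q_t\le B$, and $\chi=0$ otherwise. Define
$$G=\chi+\sum_{j=1}^K\Big(1-\frac{d_{j-1}}{d_j}\Big).$$

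**Definition 2 (BC-VCG with a random floor).** For each provider, independently of the reports, draw $j=0$ with probability $\chi/G$ and each $j\ge1$ with probability $(1-d_{j-1}/d_j)/G$. If $j=0$, offer all its tiers. Otherwise offer those of quality at least $B+d_j$.

An offered tier has price $\min\{q_{i,t}-W_{-i},B\}$, where $W_{-i}\ge0$ is the best reported affordable welfare of the other providers. The leader receives an offered tier of maximum reported utility, at its price, if that utility is non-negative. Nobody else receives anything.

**Theorem 4 (vector costs).** *On every vector-cost instance, the best ratio of a universally truthful mechanism is exactly $1/\max_iG_i$, and Definition 2 attains it.*

The proof is in Appendix A.7. For two tiers with $0<q_1\le B<q_2$, the optimal ratio rises from 0 to exactly $1/2$.

## 8 Conclusion

For any number of tiers, a welfare target is attainable exactly when the least monotone load that meets it has area at most the budget. This determines the deterministic ratio and the ratio in expectation on every instance.

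Two questions remain open in the model with public multipliers. We have not determined $\rho^{\mathrm U}$ for three or more tiers. We also have no efficient algorithm for $\rho^{\mathrm N}$ when the hypothesis of Theorem 2(c) fails.

## References

Georgios Amanatidis, Sophie Klumper, Evangelos Markakis, Guido Schäfer, and Artem Tsikiridis. Partial allocations in budget-feasible mechanism design: bridging multiple levels of service and divisible agents. *ACM Transactions on Economics and Computation*, 13(2), 2025.

Anonymous. The price of a budget in tiered procurement. Under review for ICLR 2027, 2026.

Aaron Archer and Éva Tardos. Truthful mechanisms for one-parameter agents. In *FOCS*, 2001.

Michael O. Ball and Maurice Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research*, 57(4), 2009.

Dirk Bergemann, Tibor Heumann, and Stephen Morris. Procurement without priors: a simple mechanism and its notable performance. arXiv:2512.09129, 2025.

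Hau Chan and Jing Chen. Truthful multi-unit procurements with budgets. In *WINE*, 2014.

Shuang Cui, He Huang, Yu-e Sun, and Chen Xue. Budget-feasible mechanisms for submodular welfare maximization in procurement auctions. arXiv:2605.00411, 2026.

Alon Eden, Kira Goldner, Eldar Kerner, and Thodoris Tsilivis. From welfare to utility: generalized objectives in budget-feasible procurement. arXiv:2607.00101, 2026.

Ran El-Yaniv, Amos Fiat, Richard M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1), 2001.

Serkan S. Eren and Costis Maglaras. Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management*, 9, 2010.

Nicole Immorlica, Nicholas Wu, and Brendan Lucier. Maximal procurement under a budget. arXiv:2404.15531, 2024.

Qiulin Lin, Hanling Yi, John Pang, Minghua Chen, Adam Wierman, Michael Honig, and Yuanzhang Xiao. Competitive online optimization under inventory constraints. arXiv:1901.09161, 2019.

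Roger B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

Rian Neogi, Kanstantsin Pashkovich, and Chaitanya Swamy. Multidimensional budget-feasible mechanism design. arXiv:2508.09367, 2025.

Yaron Singer. Budget feasible mechanisms. In *FOCS*, 2010.

## A Proofs

Every admissible load is non-increasing, and hence satisfies
$$z\,x(z)+\int_z^\infty x\ \le\ \int_0^\infty x\ \le\ B.\tag{4}$$

### A.1 Lemma 1

(a) Fix $i$, and give every $j\ne i$ a type above $B/\lambda_{j,1}$. Then $\mathrm{OPT}=V_i(\theta_i)$. By IR and BF only affordable tiers are awarded, so only $i$ can receive a contract. The distribution $\pi(z)$ of its tier at type $z$ is therefore a $\rho$-good schedule.

Let $u(z)$ be its expected utility. For $z<z'$, the two incentive constraints give
$$(z'-z)\,x(z')\le u(z)-u(z')\le(z'-z)\,x(z).$$
So $x$ is non-increasing and $u(z)-u(z')=\int_z^{z'}x$. Since $u\ge0$,
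$$u(z)\ge\int_z^\infty x.\tag{5}$$
Finally, $u(0)$ is an expected payment, so the area is at most $B$. The proof of admissibility did not use the ratio.

(b) By (4), $\alpha\in[0,1]$. The drawn tier is affordable, so the payment lies between its reported cost and $B$. This gives IR and BF.

Fix $r_{-i}$. Since $V_i$ is non-increasing, the reports with which $i$ leads form an initial interval, possibly empty. Let $\tilde x$ equal $x_i$ on that interval and 0 elsewhere. Then $\tilde x$ is non-increasing, and the expected payment at report $r$ is $r\tilde x(r)+\int_r^\infty\tilde x$. Type $z$ reporting $r$ obtains
$$(r-z)\tilde x(r)+\int_r^\infty\tilde x\ \le\ \int_z^\infty\tilde x,$$
and the right side is its truthful utility.

The expected welfare is at least $\rho V_i(\theta_i)=\rho\,\mathrm{OPT}(\theta)$, where $i$ is the leader. If a deterministic schedule gives the leader tier 0, its load vanishes from that type onward. Then $U=0$ and nothing is paid. □

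### A.2 Theorem 1

Fix a provider. Let $\tau_\rho(z)$ be the least $t\ge0$ with $w_t(z)\ge\rho V(z)$; it exists because an optimal tier qualifies. Let $\sigma_\rho(z)=\max_{z'\ge z}\tau_\rho(z')$.

**Lemma 2 (the least schedule).** *A deterministic admissible $\rho$-good schedule exists if and only if $C(\rho)\le B$. In that case $\sigma_\rho$ is one.*

*Proof.* We have $\tau_\rho(z)\ge t$ exactly when $z\in S_t(\rho)$. So $\{z:\sigma_\rho(z)\ge t\}$ is an initial interval of length $b_t(\rho)$, and $\lambda_{\sigma_\rho}$ has area $C(\rho)$.

Let $t(\cdot)$ be deterministic, admissible and $\rho$-good. For $z'\ge z$ we have $t(z)\ge t(z')\ge\tau_\rho(z')$. Hence $t\ge\sigma_\rho$ and $C(\rho)\le B$.

Conversely, suppose $C(\rho)\le B$. The map $\sigma_\rho$ is non-increasing, so $z\lambda_{\sigma_\rho(z)}\le C(\rho)\le B$. It is therefore an admissible schedule.

To see that it is $\rho$-good, fix $z$. Write $s=\tau_\rho(z)$ and $t=\sigma_\rho(z)=\tau_\rho(z')$ with $z'\ge z$. If $s=t$ there is nothing to prove. If $s<t$, minimality at $z'$ gives
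$$w_s(z')<\rho V(z')\le w_t(z').$$
The function $w_t-w_s$ is decreasing, so $w_t(z)>w_s(z)\ge\rho V(z)$. □

The affordable tiers form a prefix, so $t^\star:=\tau_1$ is the lowest optimal affordable tier. Write $x^\star=\lambda_{t^\star}$.

**Lemma 3 (the efficient schedule).** *The map $t^\star$ is non-increasing, so $C(1)=\int_0^\infty x^\star$. If $B\ge B_i^\star$, then $C(1)\le B$. If $B<B_i^\star$, then $B<C(1)\le B_i^\star$.*

*Proof.* Tier $t^\star(z')$ is affordable at $z'$ and strictly beats every lower tier there. Both facts persist at $z<z'$, which gives monotonicity. Also $t^\star=k$ at and near 0, where $k$ is the lowest tier of maximum quality.

The function $V$ is piecewise affine, with slope $-x^\star$ outside a finite set. Its only discontinuities are downward jumps just after points $B/\lambda_j$, and such a jump requires $t^\star(B/\lambda_j)=j$. If $J\ge0$ is the total size of the jumps, then
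$$q_k=V(0)=C(1)+J.$$

Put $\mu=\max_{1\le t<k}q_t/\lambda_t$. We have $x^\star\le\lambda_k$ and $\bar z\le\max\{B/\lambda_k,\mu\}$. Hence
$$C(1)\le\min\{q_k,\max\{B,\lambda_k\mu\}\}\le\max\{B,B_i^\star\}.$$
This proves both upper bounds.

Now let $B<B_i^\star$, and suppose that $C(1)\le B$. Since $q_k>B$, there is a jump, say at $B/\lambda_j$. Then $x^\star\ge\lambda_j$ on $[0,B/\lambda_j]$, which already accounts for area $B$. So $x^\star=\lambda_j$ on $(0,B/\lambda_j]$ and $x^\star=0$ afterwards. This forces $j=k$ and $\bar z=B/\lambda_k$. But $B<\lambda_k\mu$ gives a tier $t<k$ with $\min\{q_t,B\}/\lambda_t>B/\lambda_k$, a contradiction. □

*Proof of (a)–(c).* The sets $S_t(\rho)$ increase with $\rho$. They satisfy $S_t(0)=\varnothing$ and $S_t(\rho)=\bigcup_{\rho'<\rho}S_t(\rho')$. So $C$ is non-decreasing and left-continuous with $C(0)=0$, and the maxima in (2) exist. Lemmas 1 and 2 give (a) and the attainment in (b).

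A leader awarded tier $t$ is paid $\lambda_tr_i+\int_{r_i}^h\lambda_{\sigma_\rho}$. We have $r_i\le\min\{b_s,h\}$ for $s\le t$, and $b_s\le r_i$ for $s>t$. This gives the stated payment. Part (c) follows from Lemma 3.

*Proof of (d).* Cut $[0,\bar z]$ at the points $B/\lambda_t$ and at all crossings of the lines $w_0,\dots,w_m$. Call the resulting open intervals *pieces*. Also count as a piece each cut point or endpoint at which $V>0$. There are $O(m^2)$ pieces, all with rational endpoints.

On each piece, $R_t=\max_{s<t}w_s/V$ equals $w_s/w_j$ for fixed $s$ and $j$. It is therefore constant or strictly monotone there. Since $S_t(\rho)=\{z:V(z)>0,\ R_t(z)<\rho\}$, inspecting the pieces evaluates $C$ exactly at a rational $\rho$ in polynomial time. Bisection gives the approximation.

Let $P$ consist of 0, 1, and those infima and suprema of the functions $R_t$ over pieces that lie in $[0,1]$. This is a finite set of rationals. Let $\rho$ vary in an open gap of $P$. On each piece, $R_t<\rho$ holds everywhere, nowhere, or on one side of the point
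$$\frac{\rho q_j-q_s}{\rho\lambda_j-\lambda_s}.$$
Which case occurs does not depend on $\rho$. So throughout the gap each $b_t$ is either a rational constant or one such fraction. Moreover $b_1=\bar z$ is constant.

If a provider's maximum in (2) lies in $P$, it is rational. Otherwise it lies in a gap, where $C$ is continuous. Then $C=B$ at that point and $C>B$ to its right. Clearing at most $m-1$ linear denominators gives a non-zero rational polynomial of degree at most $m-1$ that vanishes there. □

### A.3 Propositions 1 and 2

*Proof of Proposition 1.* Take $B=1$, $q_t=\gamma^{2-t}$ and $\lambda_t=L^{t-1}$, where
$$L\ge\max\{1/\gamma,\ (m-2)/(1-\gamma)\}.$$
Then $b_1(\gamma)=\bar z=\gamma$. For $t\ge2$,
$$w_{t-1}(z)=\gamma q_t-\lambda_tz/L\ge\gamma w_t(z).$$
So $z\in S_t(\gamma)$ requires $t^\star(z)>t$. Hence $b_m(\gamma)=0$, and $b_t(\gamma)\le1/\lambda_{t+1}$ for $2\le t<m$. It follows that $C(\gamma)\le\gamma+(m-2)/L\le1$, and so $\rho^\star\ge\gamma$.

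BC-VCG prices tiers $2,\dots,m$ at 1. No positive type takes a tier above 2, so its welfare is at most 1. As $z\downarrow0$, the optimum tends to $\gamma^{2-m}$. □

*Proof of Proposition 2.* Put $y=1-z$. Then $w_s=1+sy$ for $1\le s\le5$, and $w_6=21y$. Let $\rho\in[2/3,7/10]$ and $\zeta=21\rho\in[14,14.7]$. We have $b_1=\bar z=2$.

For $1\le s\le5$ we claim that $b_{s+1}=1-1/(\zeta-s)$. There are three cases.

- If $y\le0$, tier 0 or tier 1 is optimal, so $z\notin S_{s+1}$.
- If $0<y\le1/(\zeta-s)$, then $w_s\ge\rho w_6$. Also $y\le1/9$, so $w_s\ge1+y\ge0.7(1+5y)\ge\rho w_j$ for all $j\le5$. Again $z\notin S_{s+1}$.
- If $1/(\zeta-s)<y\le1$, tier 6 is affordable because $y>1/21$. Also $\max_{j\le s}w_j=w_s<\rho w_6$, so $z\in S_{s+1}$.

This proves the claim. Thus $C(\rho)=22-F(\zeta)$, where
$$F(\zeta)=\sum_{s=1}^4\frac1{\zeta-s}+\frac{16}{\zeta-5}.$$
Since $F(14)>2>F(14.7)$, the optimal ratio satisfies $F(21\rho^\star)=2$. With $v=21\rho^\star-3$, clearing denominators gives
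$$f(v):=v^5-10v^4-20v^3+15v^2+19v-2=0.$$

Modulo 5, $f$ is the Artin–Schreier polynomial $v^5-v-2$, which is irreducible. Modulo 3,
$$f\equiv(v-1)(v+1)(v^3+2v^2+2v+2),$$
and the cubic has no root.

Dedekind's theorem says that if a monic integer polynomial is squarefree modulo a prime, the degrees of its irreducible factors there form the cycle type of an element of its Galois group. The group of $f$ therefore contains a 5-cycle and a 3-cycle, so it is $A_5$ or $S_5$. Thus $f$ is irreducible with a non-solvable group, and none of its roots is expressible by radicals. □

### A.4 Theorem 2 and Corollary 1

Write $\bar\ell_\rho(z)=\sup_{z'\ge z}\ell_\rho(z')$. Since $\ell_\rho\le x^\star$ and $x^\star$ is non-increasing, we have $\ell_\rho\le\bar\ell_\rho\le x^\star$. A lottery of welfare $V(z)$ uses only optimal tiers, so $\ell_1=x^\star$. Mixing with tier 0 shows that $\ell_{c\rho}\le c\,\ell_\rho$ for $c\in[0,1]$. Therefore
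$$D(1)=C(1),\qquad D(c\rho)\le c\,D(\rho)\quad\text{for }c\in[0,1].\tag{6}$$

*Proof of (a).* The load of an admissible $\rho$-good schedule is non-increasing and at least $\ell_\rho$. It is therefore at least $\bar\ell_\rho$, which gives $D(\rho)\le B$.

Conversely, suppose $D(\rho)\le B$. At each $z$, mix a minimizer in (3) with tier $t^\star(z)$ so that the load is exactly $\bar\ell_\rho(z)$. Both components meet the target, so this schedule is admissible and $\rho$-good.

By compactness of the set of lotteries, $\ell_{\rho'}(z)\uparrow\ell_\rho(z)$ as $\rho'\uparrow\rho$. The same then holds for $\bar\ell$, and for $D$ by monotone convergence. Since $D(0)=0$, the maximum exists. Lemma 1 completes the proof.

*Proof of (b).* Fix a rational $\rho>0$. Refine the pieces of Appendix A.2 at the isolated solutions of $w_s=\rho w_j$, over all $s$ and $j$.

The best welfare at a given load is the upper concave hull of the points $(\lambda_t,w_t(z))$ over affordable $t$. Subtracting a linear function does not change which points are vertices. So the tiers at the vertices depend only on the affordable set.

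On each refined interval, the optimal tier $j$ is fixed. So is the edge $(s,t)$ on which the hull first reaches $\rho w_j$. On that interval
$$\ell_\rho=\lambda_s+(\lambda_t-\lambda_s)\frac{\rho w_j-w_s}{w_t-w_s},$$
which is a bounded, monotone ratio of affine functions.

A sweep from right to left, including the values at the cut points, now expresses $\bar\ell_\rho$ by polynomially many such functions and constants, with rational breakpoints. So $D(\rho)$ is a rational number plus polynomially many rational multiples of logarithms of rationals. It can be evaluated to within $\varepsilon B$ in time polynomial in $\log(1/\varepsilon)$ and the lengths of $\rho$ and the input.

Now bisect on $\rho$. Each evaluation either decides whether $D(\rho)\le B$, or shows that $|D(\rho)-B|\le2\varepsilon B$. In the second case, (6) places the provider's optimum in $[\rho/(1+2\varepsilon),\ \rho/(1-2\varepsilon)]$, and we stop.

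*Proof of (c).* Define the *headroom* of a lottery by $g(\pi,z)=\sum_{t\ge1}\pi_t(B-\lambda_tz)$. Suppose admissible schedules satisfy
$$g(\pi(z),z)\ge\int_z^\infty x\qquad\text{for all }z.\tag{7}$$
In Definition 1, use $\alpha=U/g(\pi_i(r_i),r_i)\in[0,1]$ instead, and pay only when $t\ge1$. Expected payments are unchanged. So Lemma 1(b) still holds, and no retainer is paid.

It remains to make the schedule from (a) satisfy (7). Suppose a lottery has mass on both tier 0 and a tier $t\ge2$. Replace mass $\varepsilon$ on tier $t$ and mass $\varepsilon(\lambda_t/\lambda_1-1)$ on tier 0 by mass $\varepsilon\lambda_t/\lambda_1$ on tier 1, with $\varepsilon$ as large as possible. This preserves the load, and by hypothesis it does not lower welfare. After finitely many such steps, one of two cases holds.

- There is no mass on tier 0. Then $g=B-zx(z)$, and (4) gives (7).
- All mass is on tiers 0 and 1. Then $g=x(z)(B/\lambda_1-z)$. This gives (7), because $x$ is non-increasing and vanishes beyond $B/\lambda_1$. □

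*Proof of Corollary 1.* By (6), a provider's optimum in Theorem 2(a) equals 1 exactly when $C(1)\le B$, and it is always at least $\min\{1,B/C(1)\}$. Lemma 3 now gives (a).

If $z>B/\lambda_t$, every affordable tier is below $t$. So $b_t(1)\le B/\lambda_t$ and $C(1)\le B\,H(\lambda)$, which gives the lower bound in (b).

For equality, take $q_t=a\lambda_t$ with $a>B/\lambda_1$. Then $w(\pi,z)=(a-z)\lambda(\pi)$. Hence $x^\star$ is the largest affordable multiplier and $\ell_\rho=\rho x^\star$. Thus $D(\rho)=\rho B\,H(\lambda)$. □

### A.5 Arbitrary instances without retainers

Let $\ell_\rho(z,u)$ be the minimum in (3) under the additional constraint $g(\pi,z)\ge u$, with value $\infty$ if no lottery qualifies. Define
$$x^{(0)}=0,\qquad x^{(j+1)}(z)=\sup_{z'\ge z}\ \ell_\rho\Big(z',\int_{z'}^\infty x^{(j)}\Big).$$

**Proposition 3.** *Ratio $\rho$ is attainable by a mechanism that is truthful in expectation and pays no retainers if and only if, for every provider, all the iterates $x^{(j)}$ are finite everywhere.*

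*Proof.* Without retainers, a provider's expected utility is at most its headroom. By (5), the schedule extracted in Lemma 1(a) then satisfies (7). Let $x$ be its load. If $x^{(j)}\le x$, its lottery at $z'$ qualifies in the minimum at $z'$, so $x^{(j+1)}\le x$. By induction all iterates are finite.

Conversely, suppose they are finite. They increase with $j$, because $\ell_\rho(z,u)$ is non-decreasing in $u$.

By induction they are at most $x^\star$. Where $t^\star(z)=0$, the required headroom is 0, so tier 0 qualifies. Elsewhere, moving all mass from tiers above $t^\star(z)$ to $t^\star(z)$ lowers neither welfare nor headroom, and leaves a load of at most $x^\star(z)$.

Let $x\le x^\star$ be the limit, which is non-increasing. By compactness, each $z$ has a lottery that meets the target, has load at most $x(z)$, and has headroom at least $\int_z^\infty x$. At $z=0$ this shows that the area of $x$ is at most $B$.

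If the load of this lottery is below $x(z)$, then $t^\star(z)\ge1$. Move its mass on tier 0 continuously to $t^\star(z)$, and then move all remaining mass there. The path ends at load $x^\star(z)\ge x(z)$, so we can stop at load exactly $x(z)$. Welfare never falls along the path. Headroom does not fall in the first stage. If we stop in the second stage, the headroom is $B-zx(z)$, which suffices by (4).

The resulting schedule is admissible and $\rho$-good, and it satisfies (7). The payment rule in the proof of Theorem 2(c) implements it. □

### A.6 Theorem 3

*Achievability.* Put $\gamma=\rho^\star$ and $\beta=1/(2-\gamma)$. Let $e_t$ be the schedule that awards tier $t$ on $[0,\min\{q_t,B\}/\lambda_t]$ and nothing afterwards. It is admissible, has non-negative welfare, and is optimal wherever $t^\star=t$.

With probability $\beta$, run the leader mechanism on the schedules $\sigma_\gamma$ (or on $e_1$ if $\gamma=0$). Otherwise run it on the schedules $e_2$. The leader is the same in both cases. Its optimal tier gives three cases.

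- If $t^\star=0$, both schedules have non-negative welfare.
- If $t^\star=1$, the first schedule is optimal, since $1\le\sigma_\gamma\le t^\star$ there for $\gamma>0$. The expected welfare is at least $\beta V$.
- If $t^\star=2$, the expected welfare is at least $(\beta\gamma+1-\beta)V=\beta V$.

*Optimality.* Assume $\gamma<1$. Take a provider attaining the minimum in (2), and fix $\gamma'\in(\gamma,1)$. Then
$$C(\gamma')=\lambda_1\bar z+(\lambda_2-\lambda_1)b_2(\gamma')>B\ge\lambda_1\bar z.$$
So some $z_0\in S_2(\gamma')$ satisfies $\lambda_1\bar z+(\lambda_2-\lambda_1)z_0>B$. In particular $V(z_0)>0$ and $z_0\le\bar z$.

Consider a universally truthful mechanism with ratio at least $\rho$. With the other providers priced out, it induces a random deterministic admissible schedule. Each $z<\bar z$ receives a contract with probability at least $\rho$. These events decrease with $z$, so the event $A$ that all such types receive a contract has probability at least $\rho$.

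On $A$, awarding tier 2 at $z_0$ would make the area exceed $B$. Since $z_0\in S_2(\gamma')$, the welfare at $z_0$ is then below $\gamma'V(z_0)$. Off $A$ it is at most $V(z_0)$. Hence $\rho\le1-\rho(1-\gamma')$, that is, $\rho\le1/(2-\gamma')$. Let $\gamma'\downarrow\gamma$. □

### A.7 Theorem 4

*Incentives.* Fix the floors. A provider's menu does not depend on its own report. For a non-leader, an affordable tier has utility at most $V_i-W_{-i}\le0$, and an unaffordable tier has negative utility. So every provider receives a best option for its reported type, counting the option of no contract. This gives truthfulness and IR. Prices are at most $B$, which gives BF. Prices are also at most qualities, so every award has non-negative welfare.

*Achievability.* Suppose $\mathrm{OPT}>0$. Let $t$ be an optimal tier of the leader $i$, and write $W=W_{-i}$. If $t$ is offered, its utility is $\min\{\mathrm{OPT}-W,\ B-c_t\}\ge0$. So some tier $t'$ of at least that utility is awarded. There are two cases.

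- If $q_t-W\le B$, then $q_{t'}-c_{t'}\ge W+p_{t'}-c_{t'}\ge W+p_t-c_t=\mathrm{OPT}$.
- Otherwise $p_t=B\ge p_{t'}$, so $c_{t'}\le c_t$.

If $q_t\le B$, then $\chi=1$. Floor 0 has probability $1/G$ and yields OPT by the first case.

If $q_t=B+d_k$, each floor $1\le j\le k$ offers $t$. In both cases it yields welfare at least
$$d_j+B-c_t\ \ge\ \frac{d_j}{d_k}\,(d_k+B-c_t)=\frac{d_j}{d_k}\,\mathrm{OPT}.$$
The expected welfare is therefore at least
$$\frac1G\sum_{j=1}^k\frac{d_j-d_{j-1}}{d_k}\,\mathrm{OPT}=\frac{\mathrm{OPT}}G .$$

*Optimality.* Consider a universally truthful mechanism with ratio at least $\rho$. Fix a provider and set all costs of the others above $B$. If $K=0$, then $G=1$ and there is nothing to prove, so assume $K\ge1$.

In each realization, truthfulness gives every obtainable tier a single price $p_t\le B$. Put $p_t=-\infty$ for the remaining tiers. By truthfulness and IR, the provider receives a best option among these tiers and no contract. In the types below, every unspecified cost exceeds $B$.

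If $\chi=1$, fix a tier $o$ with $0<q_o\le B$, and let $A_0=\{p_o\ge q_o\}$. The type $c_o=q_o-\varepsilon$ shows that $\Pr[p_o\ge q_o-\varepsilon]\ge\rho$. Letting $\varepsilon\downarrow0$ gives $\Pr A_0\ge\rho$. If $\chi=0$, put $A_0=\varnothing$.

Choose tiers $t_j$ of quality $B+d_j$. For $j\ge1$, let $A_j$ be the event that $A_0$ fails and $j$ is the least index with $p_{t_j}=B$. The events $A_0,\dots,A_K$ are disjoint.

For $1\le k\le K$, consider the type
$$c_{t_j}=B-(k+1-j)\varepsilon\quad(1\le j\le k),\qquad c_o=q_o-(k+1)\varepsilon\quad(\text{if }\chi=1).$$
Its optimum is at least $d_k$. Fix a realization and let $\varepsilon\downarrow0$.

- On $A_0$, tier $o$ has strictly the largest utility, and the welfare tends to 0.
- On $A_j$ with $1\le j\le k$, tier $t_j$ is eventually the unique best option, and the welfare tends to $d_j$.
- Otherwise every tier eventually has negative utility, and the welfare is 0.

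By bounded convergence, $T_k:=\sum_{j=1}^kd_j\Pr A_j\ge\rho\,d_k$. Summation by parts gives
$$\sum_{j=1}^K\Pr A_j=\frac{T_K}{d_K}+\sum_{j=1}^{K-1}T_j\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big)\ \ge\ \rho\sum_{j=1}^K\Big(1-\frac{d_{j-1}}{d_j}\Big).$$
Adding $\Pr A_0\ge\rho\chi$ yields $1\ge\rho G$. This holds for every provider. □
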